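\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lin}[1]{\langle#1\rangle}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\renewcommand{\aa}{\mathbf{a}}
\renewcommand{\gg}{\mathbf{g}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
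\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Error Feedback Accelerates:\\ Compressed SGD Can Be Faster than Uncompressed SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error feedback is usually understood as a way to turn gradient compression into a delay: a compressor of quality $\delta$ preserves the stochastic term in the rate of SGD and slows the optimization term down by $1/\delta$. We show that the same algorithm can instead speed this term up. On $\mu$-strongly quasi-convex functions with smoothness $L$ and coordinate smoothness $\ell\le L$, a simple random sparsifier turns the known term $L/(\delta\mu)$ into $(\delta L+\ell/\delta)/\mu$, up to logarithms. The class $\ell=\cO(\mu)$ contains a copy of every smooth strongly convex problem. On this class, SGD with error feedback and a constant stepsize attains the optimal accelerated complexity $\tilde\cO(\sqrt{L/\mu}+\sigma^2/(\mu\epsilon))$, with no momentum added. With $K$ workers, $\ell$ is replaced by $\mu+\ell/K$, so $L/\mu$ workers obtain the accelerated optimization term on every smooth strongly quasi-convex function.

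For one worker and constant stepsizes, we prove that the new term is optimal among all oblivious sparsifiers, whereas Top-$k$ does act as a delay. Finally, with exact gradients, even workers that merely skip their transmissions at random can converge in $\tilde\cO((L/\mu)^{7/8})$ iterations, polynomially faster than if they always transmitted.
\end{abstract}

\section{Introduction}

We study the minimization of a smooth function $f\colon\R^d\to\R$, with minimum value $f^\star=f(\xx^\star)$, by $K\ge1$ workers that may only transmit compressed vectors. The standard method for this task is stochastic gradient descent with \emph{error feedback} \citep{seide,stich18}. Worker $k$ draws a stochastic gradient $\gg_t^k=\nabla f(\xx_t)+\bxi_t^k$ and keeps whatever it has not yet sent in a buffer $\ee_t^k$, starting from $\ee_0^k=\0$:
\begin{align}
 \vv_t^k=\cC^k(\ee_t^k+\gamma_t\gg_t^k)\,,\qquad
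 \ee_{t+1}^k=\ee_t^k+\gamma_t\gg_t^k-\vv_t^k\,,\qquad
 \xx_{t+1}=\xx_t-\frac1K\sum_{k=1}^K\vv_t^k\,. \tag{EF-SGD}\label{eq:ef}
\end{align}
A random operator $\cC$ is a \emph{$\delta$-compressor} if $\E\norm{\uu-\cC(\uu)}^2\le(1-\delta)\norm{\uu}^2$ for all $\uu$.

\citet{sk} proved that one worker with any $\delta$-compressor reaches accuracy $\epsilon$ on an $L$-smooth, $\mu$-strongly quasi-convex function after
\begin{align}
 \tilde\cO\Bigl(\frac{L}{\delta\mu}+\frac{\sigma^2}{\mu\epsilon}\Bigr) \label{eq:old}
\end{align}
iterations, where $\sigma^2$ bounds the noise.\footnote{Throughout, $\kappa:=L/\mu$ and $R:=\norm{\xx_0-\xx^\star}$. The notation $\tilde\cO$ suppresses logarithms of the problem parameters, including $d$ and $1/\epsilon$.} They obtained the same complexity for SGD with gradients that are $\tau=1/\delta$ iterations old. In this picture compression is a delay, and the most one can hope for is that noise hides its cost. They also observed that the factor $1/\delta$ is unavoidable for the \emph{skipping} operator $\cC_\tau$, which returns its input with probability $1/\tau$ and returns zero otherwise. They left open the case of several buffers and the question of how to incorporate acceleration.

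We show that acceleration does not require a new algorithm. It can be obtained from \eqref{eq:ef} by the choice of the compressor alone. Our compressor always sends a small fixed set of \emph{pinned} coordinates, and sends each other coordinate with probability $\delta$. The pinned coordinates perform a short gradient step. The remaining ones accumulate in the buffer, and their random release supplies momentum. On average, the two parts form Nesterov's method. The price of compression is then the curvature along the fluctuations of the transmitted vectors. This can be far smaller than the usual charge, which is $L$ times the squared norm of the buffer.

\subsection{Main Contributions and Structure}

Let $\ell\in[L/d,L]$ be the coordinate smoothness of $f$ (Assumption~\ref{ass:smooth}).
\begin{itemize}
\item In Section~\ref{sec:main} we prove that \eqref{eq:ef} with the pinned sparsifier has the optimization term
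\[
 \tilde\cO\Bigl(\frac1\delta+\frac{\delta L}{\mu}+\frac{\ell}{K\delta\mu}\Bigr)
\]
and the leading stochastic term $\tilde\cO\bigl(\frac{\sigma^2}{K\mu\epsilon}\bigr)$. In contrast to \eqref{eq:old}, $L$ is \emph{multiplied} by $\delta$. For the best $\delta$, the optimization term is $\tilde\cO(\sqrt\kappa)$ whenever $\ell=\cO(K\mu)$. Without pinned coordinates the bound holds with $L$ in place of $\delta L$, so the cost of ordinary random sparsification also decreases with $K$. We give corresponding results for $\mu=0$.
\item In Section~\ref{sec:lower} we prove that for $K=1$ no oblivious sparsifier does better with a constant stepsize. We also prove that \eqref{eq:old} is tight for Top-$k$, even when $\ell\le2\mu$.
\item In Section~\ref{sec:skip} we consider the skipping operator $\cC_\tau$, the example for which \eqref{eq:old} is tight. If $\Theta(\kappa)$ workers apply it independently to exact gradients, then $\tilde\cO(\kappa^{7/8})$ iterations suffice on every smooth strongly quasi-convex function.
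\end{itemize}
Table~\ref{tab} compares the methods in one regime. Section~\ref{sec:setting} states the assumptions, and Section~\ref{sec:frame} collects the lemmas behind the upper bounds.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
Compressor in \eqref{eq:ef} & Iterations & Reference\\
\hline
Top-$k$ & $\tilde\Theta(\kappa^{3/2})$ & \eqref{eq:old} and Theorem~\ref{thm:lower}\\
none & $\tilde\Theta(\kappa)$ & classical\\
plain random sparsifier & $\tilde\cO(\kappa)$ & Theorem~\ref{thm:main}\\
pinned random sparsifier & $\tilde\Theta(\kappa^{1/2})$ & Theorems~\ref{thm:main} and~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{One worker, exact gradients, the best constant stepsize, $\ell=2\mu$ and large $d$. Each of the three sparsifiers sends a fraction $\Theta(\kappa^{-1/2})$ of the coordinates.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Error feedback.}
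The method was first analyzed by \citet{stich18}, \citet{alistarh} and \citet{karimireddy}. \citet{stich20} extends \eqref{eq:old} to several workers and notes the advantage of shared linear compressors. For identically distributed data his bound is $\tilde\cO\bigl(\frac{L}{\delta\mu}+\frac{\sigma\sqrt L}{\mu\sqrt{\delta\epsilon}}+\frac{\sigma^2}{K\mu\epsilon}\bigr)$. \citet{thomsen} give tight analyses for worst-case compressors, which do not improve with $K$. For the related EF21 mechanism, the slowdown can be reduced by independent compressors \citep{condat} or by rare features \citep{rare}. We know of no earlier result in which compression makes \eqref{eq:ef} polynomially faster, in iterations, than uncompressed SGD.

\paragraph{Compression with explicit acceleration.}
\citet{he} and \citet{gao} combine contractive compressors with Nesterov momentum, at the price of factors $1/\delta$ and $1/\delta^2$, respectively. With independent unbiased compressors and exact gradients, ADIANA needs $\tilde\cO\bigl(\frac1\delta+(1+\frac{1}{\delta\sqrt K})\sqrt\kappa\bigr)$ iterations \citep{adiana,he2}. For convex $f$, $\ell=L$ and no noise, this is at least as good as our bound. It uses momentum and control variates.

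\paragraph{Matrix smoothness.}
\citet{safaryan} and \citet{core} show that compression is cheaper when the Hessian has a small diagonal or trace. The latter also obtain $\tilde\cO(\sqrt\kappa)$ rounds on quadratics with exact gradients. For convex functions and exact gradients, the accelerated subspace method of \citet{omiya} needs $\tilde\cO\bigl(\frac1\delta\sqrt{(\delta L+\ell)/\mu}\bigr)$ iterations with $\delta d$ coordinates each. It computes only those partial derivatives and has a better dependence on $\ell/\mu$ than our bound. In the regime of Table~\ref{tab} it gives $\kappa^{3/4}$.

\paragraph{Implicit momentum.}
\citet{mitliagkas} observed that memoryless delays produce heavy-ball momentum in expectation. \citet{glasgow} proved that such delays slow a variant of SAGA by only the square root of their mean. These works are the closest in spirit to ours. Heavy-ball momentum with fixed parameters does not accelerate on all smooth strongly convex functions \citep{goujaud}, so this observation alone does not yield our rates. A different route to acceleration without momentum uses stepsize schedules \citep{silver}.

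\paragraph{Proof techniques.}
We use the virtual iterate of \citet{sk} and read it as the mirror-descent sequence of linear coupling \citep{coupling}. To dispense with convexity we randomize the size of each release. This idea comes from continuized acceleration \citep{even,wang} and from exponential step scaling \citep{zhang}. Section~\ref{sec:skip} corrects the potential by solving a Poisson equation, a standard device for Markov chains.

\section{Formal Setting}\label{sec:setting}

We use the function class of \citet{sk}. It is also known as the class of $(1,\mu)$-quasar-convex functions \citep{hinder}, and it contains the $\mu$-strongly convex functions.

\begin{assumption}[$\mu$-quasi-convexity]\label{ass:quasi}
The function $f$ is differentiable and, for some $\mu\ge0$,
\[
 f(\xx)-f^\star+\frac\mu2\norm{\xx-\xx^\star}^2\le\lin{\nabla f(\xx),\xx-\xx^\star}\qquad\forall\xx\in\R^d.
\]
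\end{assumption}

\begin{assumption}[smoothness]\label{ass:smooth}
There is a matrix $H\succ0$ with $H\preceq LI$ and $\max_iH_{ii}\le\ell\le L$ such that
\[
 \norm{\nabla f(\xx)-\nabla f(\yy)}_{H^{-1}}\le\norm{\xx-\yy}_H\qquad\forall\xx,\yy\in\R^d,
\]
where $\norm{\uu}_H^2:=\lin{\uu,H\uu}$.
\end{assumption}

\begin{remark}
Ordinary $L$-smoothness is the case $H=LI$, $\ell=L$. The algorithm never uses the matrix $H$. The usual consequences of smoothness take the form
\begin{align}
 \bigl|f(\yy)-f(\xx)-\lin{\nabla f(\xx),\yy-\xx}\bigr|\le\tfrac12\norm{\yy-\xx}_H^2\,,\qquad
 \tfrac1L\norm{\nabla f(\xx)}^2\le\norm{\nabla f(\xx)}_{H^{-1}}^2\le2(f(\xx)-f^\star)\,. \label{eq:smooth}
\end{align}
Taking $\yy=\xx^\star$ and using Assumption~\ref{ass:quasi} shows that $H\succeq\mu I$, so $\mu\le\ell$.
\end{remark}

\begin{assumption}[noise]\label{ass:noise}
Given the past, $\bxi_t^1,\dots,\bxi_t^K$ are independent and have mean zero. Their covariance matrices are at most $\bigl(\sigma^2+2LM(f(\xx_t)-f^\star)\bigr)\Sigma$, for constants $M,\sigma^2\ge0$ and a fixed matrix $\Sigma\succeq0$ with $\tr\Sigma=1$.
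\end{assumption}

\begin{remark}
Taking traces gives Assumption 3* of \citet{sk}. We use the matrix $\Sigma$ only once, in Lemma~\ref{lem:step}, to exclude noise that is aimed at the pinned coordinates. The trace bound suffices if $H=LI$ or if no coordinate is pinned.
\end{remark}

\subsection{Key Settings with Small Coordinate Smoothness}\label{sec:examples}

\paragraph{High-dimensional linear models.}
Let $f(\xx)=\E\varphi(\lin{\aa,\xx},b)+\frac\mu2\norm{\xx}^2$, where $|\varphi'|\le1$ and $0\le\varphi''\le1$, as for logistic regression. The assumptions hold with $H=\E[\aa\aa^\top]+\mu I$, $M=0$ and $\sigma^2\Sigma=\E[\aa\aa^\top]$. If the features are scaled so that $\E a_i^2=1/d$, then $\ell=\mu+1/d$, while $L$ is of order one for strongly correlated features. Thus $\ell\le2\mu$ as soon as $d\ge1/\mu$.

\paragraph{Arbitrary problems in a larger space.}
Let $\phi\colon\R^m\to\R$ be $L$-smooth and $\mu$-strongly convex. Split $d=mk$ coordinates into $m$ blocks of size $k$, and let the columns of $U\in\R^{d\times m}$ be the normalized indicator vectors of the blocks. The function
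\begin{align}
 f(\xx)=\phi(U^\top\xx)+\frac\mu2\norm{\xx-UU^\top\xx}^2 \label{eq:embed}
\end{align}
is $\mu$-strongly convex. It satisfies Assumption~\ref{ass:smooth} with $H=\mu I+(L-\mu)UU^\top$, whose diagonal is at most $\mu+L/k$. A method that starts in the range of $U$ and moves in the span of its gradients behaves on $f$ exactly as on $\phi$. Hence the class $\ell=2\mu$ inherits the lower bounds for such methods: $\tilde\Omega(\sqrt\kappa)$ in general \citep{nesterov}, and $\tilde\Omega(\tau\sqrt\kappa)$ under a delay $\tau$ \citep{arjevani}.

\subsection{The Sparsifiers}

Fix $\delta\in(0,\frac13]$ and set $\rho:=\frac{\delta}{1-\delta}$, so that $\delta\le\rho\le\frac32\delta$.

\begin{definition}[plain and pinned sparsifiers]\label{def:sparse}
Before the run, worker $k$ fixes a set $A_k\subseteq[d]$. For the \emph{plain} sparsifier $A_k$ is empty. For the \emph{pinned} sparsifier each event $i\in A_k$ has probability $3\delta$, independently over $(k,i)$.

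In each iteration a fresh density $\theta\in[0,1]$, common to all workers, is drawn with $\Pr(\theta>s)=(1-s)^{1/\rho}$. If $f$ is convex, one may instead take $\theta=\delta$. Given $\theta$, each pair $(k,i)$ is selected independently with probability $\theta$. The operator $\cC^k$ keeps coordinate $i$ if $i\in A_k$ or if $(k,i)$ is selected, and sets it to zero otherwise.
\end{definition}

Since $\E\theta=\delta$, each $\cC^k$ is a $\delta$-compressor for every value of $A_k$. Given $A_k$, its law is the same in all iterations. It sends at most $4\delta d$ coordinates on average. The plain sparsifier with $\theta=\delta$ is the operator $\mathcal S_\delta$ of \citet{sk}.

\section{The Error as Momentum}\label{sec:frame}

\subsection{Virtual and Intermediate Sequences}

A bar denotes an average over the workers. The virtual iterate $\tilde\xx_t:=\xx_t-\bar\ee_t$ satisfies $\tilde\xx_{t+1}=\tilde\xx_t-\gamma_t\bar\gg_t$. Let $P_k$ be the coordinate projection onto $A_k$. Since $P_k\ee_t^k=\0$, applying only the pinned part of each message leads to the point
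\[
 \yy_{t+1}:=\xx_t-\frac{\gamma_t}{K}\sum_{k=1}^KP_k\gg_t^k\,,\qquad\yy_0:=\xx_0\,.
\]
Averaged over the selection in iteration $t$, the next iterate is $(1-\delta)\yy_{t+1}+\delta\tilde\xx_{t+1}$. If each $P_k$ were replaced by its mean $3\delta I$, we would have an accelerated method with long step $\gamma_t$ and short step $3\delta\gamma_t$.

From here on, expectations along the run are conditional on the sets $A_k$. We write
\begin{align*}
 F_t&:=\E f(\xx_t)-f^\star, & Y_t&:=\E f(\yy_t)-f^\star, & Z_t&:=\E\norm{\tilde\xx_t-\xx^\star}^2,\\
 G_t&:=\E\norm{\nabla f(\xx_t)}^2, & J_t&:=\E\lin{\nabla f(\xx_t),\bar\ee_t}, & Q_t&:=\frac1K\sum_{k=1}^K\E\norm{\ee_t^k}^2,
\end{align*}
and $s_t:=\sigma^2+2LMF_t$.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{ass:quasi}--\ref{ass:noise}, for arbitrary $\delta$-compressors with $\delta<1$,
\begin{align}
 \frac{Z_{t+1}-Z_t}{2\gamma_t}&\le-F_t-\frac\mu4Z_t+\frac\mu2Q_t+J_t+\frac{\gamma_t}2\Bigl(G_t+\frac{s_t}K\Bigr), \label{eq:Z}\\
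 \frac{(1-\delta)^{-1}Q_{t+1}-Q_t}{2\gamma_t}&\le J_t+\frac{\gamma_t}2(G_t+s_t)\,. \label{eq:Q}
\end{align}
\end{lemma}
\begin{proof}
Expanding the square gives
\[
 Z_{t+1}\le Z_t-2\gamma_t\E\lin{\nabla f(\xx_t),\xx_t-\xx^\star}+2\gamma_tJ_t+\gamma_t^2(G_t+s_t/K)\,.
\]
Apply Assumption~\ref{ass:quasi} and $Z_t\le2\E\norm{\xx_t-\xx^\star}^2+2Q_t$ to get \eqref{eq:Z}. For \eqref{eq:Q}, expand the right side of $\E\norm{\ee_{t+1}^k}^2\le(1-\delta)\E\norm{\ee_t^k+\gamma_t\gg_t^k}^2$ and average over $k$.
\end{proof}

The usual analysis bounds $J_t$ by Young's inequality, which forces $\gamma_t=\cO(\delta/L)$. It bounds $G_t$ by $2LF_t$, which forces $\gamma_t=\cO(1/L)$. The next two subsections remove these two restrictions.

\subsection{A Descent Lemma for the Random Release}

The term $J_t$ is paid for by the decrease of $f$ during the preceding release.

\begin{lemma}\label{lem:release}
For the sparsifiers of Definition~\ref{def:sparse} and all $t\ge0$,
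\begin{align}
 J_t\le\frac{Y_t-F_t}{\rho}+\frac\ell KQ_t\,. \label{eq:release}
\end{align}
\end{lemma}
\begin{proof}
Both sides vanish for $t=0$. For $t\ge1$, condition on everything before the selection in iteration $t-1$. For a pair $a=(k,i)$, let $\ww_a$ be the vector obtained from $\frac1K(I-P_k)(\ee_{t-1}^k+\gamma_{t-1}\gg_{t-1}^k)$ by keeping only coordinate $i$. If $S$ is the set of selected pairs, then
\begin{align}
 \xx_t=\xx(S):=\yy_t-\sum_{a\in S}\ww_a\,,\qquad
 \bar\ee_t=\sum_{a\notin S}\ww_a\,,\qquad
 \sum_{a\notin S}\norm{\ww_a}_H^2\le\frac{\ell}{K^2}\sum_{k=1}^K\norm{\ee_t^k}^2. \label{eq:atoms}
\end{align}

\emph{Random density.} The function $h(\theta):=\E[f(\xx(S))\mid\theta]$ is a polynomial with $h(0)=f(\yy_t)$ and
\[
 h'(\theta)=\sum_a\E\bigl[f(\xx(S\cup\{a\}))-f(\xx(S\setminus\{a\}))\bigm|\theta\bigr].
\]
The probability density of $\theta$ is $\frac1\rho(1-s)^{1/\rho-1}$, so
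\[
 \E h(\theta)-h(0)=\int_0^1h'(s)(1-s)^{1/\rho}\,ds=\rho\E\bigl[(1-\theta)h'(\theta)\bigr].
\]
Given $\theta$, the event $a\notin S$ has probability $1-\theta$ and is independent of $S\setminus\{a\}$. Therefore, by \eqref{eq:smooth},
\begin{align}
 \E f(\xx_t)-f(\yy_t)=\rho\E\sum_{a\notin S}\bigl(f(\xx_t-\ww_a)-f(\xx_t)\bigr)
 \le\rho\E\sum_{a\notin S}\bigl(\norm{\ww_a}_H^2-\lin{\nabla f(\xx_t),\ww_a}\bigr). \label{eq:dynkin}
\end{align}

\emph{Convex $f$ and $\theta=\delta$.} Convexity and Assumption~\ref{ass:smooth} give
\[
 f(\xx_t)-f(\yy_t)\le-\sum_{a\in S}\lin{\nabla f(\xx(S)),\ww_a}
 \le\sum_{a\in S}\bigl(\norm{\ww_a}_H^2-\lin{\nabla f(\xx(S\setminus\{a\})),\ww_a}\bigr).
\]
The last summand depends only on $S\setminus\{a\}$, and $\Pr(a\in S)=\rho\Pr(a\notin S)$. So the expectation of the last sum equals the right side of \eqref{eq:dynkin}.

In both cases the claim follows from \eqref{eq:atoms}.
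\end{proof}

\subsection{A Descent Lemma for the Pinned Coordinates}

For a failure probability $\alpha\in(0,1)$ define
\begin{align}
 \lambda:=\mu+\frac{5\ell}{K}\log\frac{4d}{\alpha}\,,\qquad
 \Lambda:=\frac\lambda\delta+LM+\begin{cases}\delta L&\text{for the pinned sparsifier,}\\ L&\text{for the plain sparsifier.}\end{cases} \label{eq:Lambda}
\end{align}
The iterates depend on the pinned sets, so we need a property of these sets that holds for all gradients at once.

\begin{lemma}\label{lem:good}
For the pinned sparsifier, with probability at least $1-\alpha$,
\begin{align}
 \tfrac32\delta H-\lambda I\preceq H^{1/2}\bar PH^{1/2}\preceq\tfrac92\delta H+\lambda I
 \qquad\text{and}\qquad
 \frac1K\sum_{k=1}^K\tr(P_kHP_k\Sigma)\le18\delta^2L+K\lambda\,. \label{eq:good}
\end{align}
\end{lemma}
\begin{proof}
We use the matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp}. If $X_a$ are independent, centered, symmetric $d\times d$ matrices with $\norm{X_a}\le r$ and $\norm{\sum_a\E X_a^2}\le v$, then $\Pr(\norm{\sum_aX_a}\ge u)\le2d\exp\bigl(-\frac{u^2/2}{v+ru/3}\bigr)$.

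Put $p=3\delta$ and $B=pH+2\lambda I$. Let $\bb_i$ be column $i$ of $B^{-1/2}H^{1/2}$, and let
\[
 X_{(k,i)}=\tfrac1K\bigl(\mathbf 1\{i\in A_k\}-p\bigr)\bb_i\bb_i^\top.
\]
Since $\norm{\bb_i}^2\le\frac{\ell}{2\lambda}$, we may take $r=\frac{\ell}{2\lambda K}$. Since $p\sum_i\bb_i\bb_i^\top\preceq I$, we may take $v=r$. For $u=\frac12$ the failure probability is at most $2d\exp(-\frac{3\lambda K}{14\ell})\le\frac\alpha2$. Outside this event, $H^{1/2}\bar PH^{1/2}-pH$ lies between $-\frac12B$ and $\frac12B$. This is the first claim.

For the second claim, let $\Gamma=\bigl(\frac1K\sum_k\norm{H^{1/2}P_k\Sigma^{1/2}}_F^2\bigr)^{1/2}$. We have $\E[P_kHP_k]=p^2H+p(1-p)\diag(H)$, so $\E\Gamma^2\le p^2L+\ell$. Changing whether $i\in A_k$ changes $\Gamma$ by at most $(H_{ii}\Sigma_{ii}/K)^{1/2}$. The squares of these numbers sum to at most $\ell$. McDiarmid's bounded differences inequality therefore gives $\Pr(\Gamma>\E\Gamma+u)\le e^{-2u^2/\ell}$. With probability at least $1-\frac\alpha2$ we get
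\[
 \Gamma^2\le2p^2L+2\ell+\ell\log\tfrac2\alpha\le18\delta^2L+K\lambda\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Consider the plain sparsifier, or the pinned sparsifier on the event \eqref{eq:good}. Let $\gamma_t\le\frac1{36\Lambda}$ and $b_t:=\bigl(\frac{\gamma_t\delta}{4K}+\frac{\gamma_t^2\lambda}{2}\bigr)s_t$. Then
\begin{align}
 Y_{t+1}&\le F_t+b_t\,, \label{eq:Ya}\\
 Y_{t+1}&\le\Bigl(1+\frac\rho{36}\Bigr)F_t-\frac{\gamma_t\rho}{2}G_t+b_t\,. \label{eq:Yb}
\end{align}
\end{lemma}
\begin{proof}
For the plain sparsifier, $Y_{t+1}=F_t$ and $\frac{\gamma_t}2G_t\le\gamma_tLF_t\le\frac1{36}F_t$, which proves both claims.

For the pinned sparsifier, write $\gg=\nabla f(\xx_t)$. By \eqref{eq:smooth} and the independence of the noise,
\[
 Y_{t+1}\le F_t-\gamma_t\E\lin{\gg,\bar P\gg}+\frac{\gamma_t^2}2\E\norm{\bar P\gg}_H^2+\frac{\gamma_t^2}{2K^2}\sum_{k=1}^K\E\norm{P_k\bxi_t^k}_H^2\,.
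\]
The last term is at most $\frac{\gamma_t^2}{2K}(18\delta^2L+K\lambda)s_t\le b_t$, by Assumption~\ref{ass:noise}, \eqref{eq:good} and $\gamma_t\delta L\le\frac1{36}$. Next,
\[
 \norm{\bar P^{1/2}H\bar P^{1/2}}=\norm{H^{1/2}\bar PH^{1/2}}\le\tfrac92\delta L+\lambda\le1/\gamma_t\,,
\]
so $\gamma_t\norm{\bar P\gg}_H^2\le\lin{\gg,\bar P\gg}$. Hence $Y_{t+1}\le F_t-\frac{\gamma_t}2\E\lin{\gg,\bar P\gg}+b_t$, which implies \eqref{eq:Ya}. Finally, apply the lower bound in \eqref{eq:good} to the vector $H^{-1/2}\gg$:
\[
 \lin{\gg,\bar P\gg}\ge\tfrac32\delta\norm{\gg}^2-\lambda\norm{\gg}_{H^{-1}}^2\ge\rho\norm{\gg}^2-2\lambda(f(\xx_t)-f^\star)\,.
\]
Since $\gamma_t\lambda\le\frac\delta{36}\le\frac\rho{36}$, this gives \eqref{eq:Yb}.
\end{proof}

\section{Error Compensated SGD with Random Sparsifiers}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:quasi}--\ref{ass:noise} hold, and run \eqref{eq:ef} with a sparsifier from Definition~\ref{def:sparse}. Let $\epsilon>0$, let $\lambda$ and $\Lambda$ be as in \eqref{eq:Lambda}, and set
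\[
 \gamma:=\min\Bigl\{\frac1{36\Lambda},\ \frac{K\epsilon}{8\sigma^2},\ \sqrt{\frac{\delta\epsilon}{24\lambda\sigma^2}}\Bigr\}.
\]
With probability at least $1-\alpha$ over the pinned sets, $\E f(\xx^{\rm out})-f^\star\le\epsilon$ holds in the following two cases.
\begin{itemize}
\item If $\mu>0$, use the constant stepsize $\gamma$ for
\[
 T=\tilde\cO\Bigl(\frac\Lambda\mu+\frac{\sigma\sqrt\lambda}{\mu\sqrt{\delta\epsilon}}+\frac{\sigma^2}{K\mu\epsilon}\Bigr)
\]
iterations, and output $\xx_t$, $0\le t<T$, with probability proportional to $(1-\mu\gamma/2)^{-t}$.
\item If $\mu=0$, use the stepsizes $\gamma_t=\min\{\gamma,\frac\delta L(1+\frac\delta{16})^t\}$ for
\[
 T=\cO\Bigl(\frac1\delta\log\frac1\delta+\frac{\Lambda R^2}{\epsilon}+\frac{\sigma\sqrt\lambda R^2}{\sqrt\delta\,\epsilon^{3/2}}+\frac{\sigma^2R^2}{K\epsilon^2}\Bigr)
\]
iterations, and output $\xx_t$, $0\le t<T$, with probability proportional to $\gamma_t$.
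\end{itemize}
\end{theorem}

For $K=1$, the terms that are linear in $\sigma$ are at most the geometric means of their two neighbors and can be dropped. Choosing $\delta=\min\{\frac13,\sqrt{\lambda/L}\}$ gives the following.

\begin{corollary}\label{cor}
Let $\mu>0$ and $M=0$, and use the pinned sparsifier with this $\delta$.
\begin{itemize}
\item One worker needs $\tilde\cO\bigl(\frac{\sqrt{L\ell}}{\mu}+\frac{\sigma^2}{\mu\epsilon}\bigr)$ iterations. If $\ell=\cO(\mu)$, this is $\tilde\cO\bigl(\sqrt\kappa+\frac{\sigma^2}{\mu\epsilon}\bigr)$.
\item For every $L$-smooth $f$, any $K\ge\kappa$ workers need $\tilde\cO\bigl(\sqrt\kappa+\frac{\kappa^{1/4}\sigma}{\sqrt{\mu\epsilon}}+\frac{\sigma^2}{K\mu\epsilon}\bigr)$ iterations.
\end{itemize}
\end{corollary}

\begin{remark}[heterogeneous data]\label{rem:shared}
Suppose that all workers use the same pinned set and the same selections. By linearity, the iterates are those of one worker with the oracle $\bar\gg_t$. Only this average has to satisfy Assumption~\ref{ass:noise}, so the local objectives may differ arbitrarily. The one-worker bounds then hold with the variance of the average, and the messages are sparse in both directions.
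\end{remark}

For $\ell=\cO(\mu)$, Corollary~\ref{cor} matches the optimal complexity of accelerated stochastic gradient methods \citep{ghadimi} up to logarithms. With exact gradients, the entire run transmits only $\tilde\cO(d)$ coordinates. The analogous statement holds for $\mu=M=0$ and $\ell\le\epsilon/R^2\le L/9$. There, $\delta=\sqrt{\epsilon/(LR^2)}$ gives one worker the complexity $\tilde\cO\bigl(\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2\bigr)$.

The theorem also separates compression from delay. In the regime of Table~\ref{tab}, a delay of $1/\delta$ forces $\tilde\Omega(\kappa)$ iterations on every span method, accelerated or not (Section~\ref{sec:examples}). The pinned $\delta$-compressor needs $\tilde\cO(\sqrt\kappa)$.

Even the plain sparsifier improves on the known bounds under ordinary smoothness. For $\ell=L$, $M=0$ and $K\le\kappa$, its complexity is
\[
 \tilde\cO\Bigl(\frac L\mu\Bigl(1+\frac1{K\delta}\Bigr)+\frac{\sigma\sqrt L}{\mu\sqrt{K\delta\epsilon}}+\frac{\sigma^2}{K\mu\epsilon}\Bigr).
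\]
This is the bound of \citet{stich20} with $K\delta$ in place of $\delta$, as long as $K\delta\le1$.

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the event of Lemma~\ref{lem:good}. For a stepsize $\eta\le\frac1{36\Lambda}$ define
\[
 \beta(\eta):=\frac{4\eta\lambda}{\rho}\,,\qquad
 w(\eta):=\frac{1+\beta(\eta)}{\rho}+\frac14\,,\qquad
 \cE_t(\eta):=\frac{2\lambda}{\delta}Q_t+w(\eta)Y_t\,.
\]
Here $Q_t$ plays the role of a kinetic energy. Note that $\beta(\eta)\le1$. Since $\frac1\rho=\frac1\delta-1$, it follows that $w(\eta)\le\frac2\delta$.

\begin{lemma}\label{lem:lyap}
If $\gamma_t\le\gamma$, then
\[
 \frac{Z_{t+1}}{2\gamma_t}+\cE_{t+1}(\gamma_t)\le\Bigl(1-\frac{\mu\gamma_t}2\Bigr)\frac{Z_t}{2\gamma_t}+\Bigl(1-\frac\delta8\Bigr)\cE_t(\gamma_t)-\frac{F_t}2+\frac\epsilon4\,.
\]
\end{lemma}
\begin{proof}
Write $\beta=\beta(\gamma_t)$ and $w=w(\gamma_t)$. Add \eqref{eq:Z}, \eqref{eq:Q}, \eqref{eq:release}, \eqref{eq:Ya} and \eqref{eq:Yb} with the respective weights
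\[
 1,\qquad\beta,\qquad1+\beta,\qquad\frac14,\qquad\frac{1+\beta}{\rho}\,.
\]
The terms $J_t$ cancel, and so do the terms $G_t$. Using $\frac{\beta}{2\gamma_t(1-\delta)}=\frac{2\lambda}\delta$ and $\frac{\beta}{2\gamma_t}=\frac{2\lambda}{\delta}-2\lambda$, we obtain
\begin{align*}
 \frac{Z_{t+1}}{2\gamma_t}+\cE_{t+1}(\gamma_t)
 &\le\Bigl(1-\frac{\mu\gamma_t}2\Bigr)\frac{Z_t}{2\gamma_t}
 +\Bigl(\frac{2\lambda}\delta-2\lambda+\frac\mu2+\frac{2\ell}K\Bigr)Q_t\\
 &\qquad+\Bigl(w-\frac14\Bigr)Y_t-\Bigl(\frac34-\frac1{18}\Bigr)F_t+\nu s_t\,,
\end{align*}
where
\[
 \nu:=\frac{\gamma_t}{2K}+\frac{\gamma_t\beta}2+w\Bigl(\frac{\gamma_t\delta}{4K}+\frac{\gamma_t^2\lambda}2\Bigr)\le\frac{\gamma_t}K+\frac{3\gamma_t^2\lambda}{\delta}\le2\gamma_t\,.
\]
Since $\frac\mu2+\frac{2\ell}K\le\lambda$, the coefficient of $Q_t$ is at most $(1-\frac\delta2)\frac{2\lambda}\delta$. Since $w\le\frac2\delta$, the coefficient of $Y_t$ is at most $(1-\frac\delta8)w$. The choice of $\gamma$ gives $\nu\sigma^2\le\frac\epsilon8+\frac\epsilon8$ and $2LM\nu\le\frac19$. It remains to note that $\frac34-\frac1{18}-\frac19\ge\frac12$.
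\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The case $\mu>0$.} Let $\Psi_t=\frac{Z_t}{2\gamma}+\cE_t(\gamma)$. We have $\frac{\mu\gamma}2\le\frac{\lambda\gamma}2\le\frac\delta8$, so Lemma~\ref{lem:lyap} gives
\[
 \Psi_{t+1}\le\Bigl(1-\frac{\mu\gamma}2\Bigr)\Psi_t-\frac{F_t}2+\frac\epsilon4\,.
\]
Multiply by $(1-\frac{\mu\gamma}2)^{-(t+1)}$ and sum over $t<T$. The weights sum to at least $e^{\mu\gamma T/2}$, and therefore
\[
 \E f(\xx^{\rm out})-f^\star\le2\Psi_0e^{-\mu\gamma T/2}+\frac\epsilon2\,,\qquad\text{with}\quad\Psi_0\le\Bigl(\frac1{2\gamma}+\frac L\delta\Bigr)R^2.
\]
Any $T\ge\frac2{\mu\gamma}\log\frac{4\Psi_0}{\epsilon}$ suffices. Substituting $\gamma$ gives the first claim.

\emph{The case $\mu=0$.} Put $\gamma_{-1}=\gamma_0$ and $\Phi_t=\frac12Z_t+\gamma_{t-1}\cE_t(\gamma_{t-1})$. The map $\eta\mapsto\eta\,\cE_t(\eta)$ is a polynomial of degree at most two with non-negative coefficients. Also $\gamma_t\le(1+\frac\delta{16})\gamma_{t-1}$ and $(1+\frac\delta{16})^2(1-\frac\delta8)\le1$. Multiplying Lemma~\ref{lem:lyap} by $\gamma_t$ thus gives
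\[
 \Phi_{t+1}\le\Phi_t-\frac{\gamma_t}2F_t+\frac{\gamma_t\epsilon}4\,.
\]
From $\gamma_0\le\delta/L$ we get $\Phi_0\le\frac32R^2$. From $\gamma\le\frac1{\delta L}$ we get $\gamma_t=\gamma$ for all $t\ge t_0$, where $t_0=\cO(\frac1\delta\log\frac1\delta)$. Summing over $t<T$ yields
\[
 \E f(\xx^{\rm out})-f^\star\le\frac{3R^2}{\gamma(T-t_0)}+\frac\epsilon2\,,
\]
and the second claim follows.
\end{proof}

\section{Lower Bounds for Oblivious and Greedy Sparsifiers}\label{sec:lower}

An \emph{oblivious sparsifier of density $\delta$} keeps the coordinates in a random set $S_t$ with $\E|S_t|=\delta d$. The sets are i.i.d.\ over time and do not depend on the input. Their law is otherwise arbitrary, so the sparsifiers of Definition~\ref{def:sparse} are oblivious once the pinned sets are fixed. Top-$k$ keeps the $k$ coordinates of largest magnitude. Let $\cF$ be the class of $\mu$-strongly convex functions on $\R^d$ that satisfy Assumption~\ref{ass:smooth}.

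\begin{theorem}\label{thm:lower}
Let $0<2\mu\le\ell\le L\le d\ell$. Run \eqref{eq:ef} with one worker, exact gradients and a constant stepsize $\gamma>0$. Suppose that $\E f(\xx_t)\to f^\star$ for every $f\in\cF$ and every $\xx_0$. Then there is a function in $\cF$ on which reducing the initial suboptimality by more than a factor of four takes at least
\begin{itemize}
\item $\dfrac{\delta L+\ell/\delta}{20\mu}$ iterations for every oblivious sparsifier of density $\delta$;
\item $\dfrac{L}{4\delta\mu}$ iterations for Top-$k$, if $\tau=\frac1\delta=\frac dk$ is an integer, $\ell\ge\mu+\frac Lk$ and $\kappa>\max\{\tau,8\}$.
\end{itemize}
\end{theorem}

The first bound matches the optimization term of Theorem~\ref{thm:main} for $K=1$, up to logarithms. Thus $\sqrt{L\ell}/\mu$ is the best complexity that oblivious sparsification of any density can give with a constant stepsize. The second bound shows that the delay picture is exact for Top-$k$. It holds for any number of workers, since with exact gradients they all behave identically. In the regime of Table~\ref{tab}, greedy selection is slower than random selection with pinning by a factor $\tilde\Theta(\kappa)$.

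\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Small stepsizes are slow.}
Take $f(\xx)=\frac\mu2\norm{\xx}^2$ and $\xx_0=(1,\dots,1)$. For any sparsifier, each coordinate of $\xx_t$ equals the same coordinate of $\tilde\xx_s$ for some $s\le t$. By induction, all coordinates of $\xx_t$ and $\tilde\xx_t$ lie in $[1-\gamma\mu t,1]$ as long as $\gamma\mu t\le1$. So $f(\xx_t)\ge\frac14f(\xx_0)$ for $t\le\frac1{2\gamma\mu}$. It remains to show that convergence forces $\gamma\le10/(\delta L+\ell/\delta)$ in the first case and $\gamma\le2\delta/L$ in the second.

\paragraph{Oblivious sparsifiers need $\gamma\le2\delta/\ell$.}
Let $q_i=\Pr(i\in S_t)$. Convergence requires $q_i>0$ for all $i$. Pick $i$ with $q_i\le\delta$, take $f(\xx)=\frac\ell2\norm{\xx}^2$, and start with $x_{0,i}=1$. Each transmission multiplies coordinate $i$ by $1-\gamma\ell N$, where the waiting times $N$ are i.i.d.\ with mean $1/q_i$. If $\gamma\ell\ge2\delta$, then
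\[
 \E(1-\gamma\ell N)^2\ge(\gamma\ell/q_i-1)^2\ge1\,,
\]
and therefore $\sum_t\E x_{t,i}^2=\infty$. On the other hand, the second moments of $(x_{t,i},\tilde x_{t,i})$ obey a linear recursion with constant coefficients. So if $\E x_{t,i}^2$ tends to zero, it does so exponentially fast. This is a contradiction.

\paragraph{Oblivious sparsifiers need $\gamma\le8/(\delta L)$.}
Take $f(\xx)=\frac12\norm{\xx}_H^2$ with $H=\mu I+\frac{L}{2d}\mathbf 1\mathbf 1^\top$, which belongs to $\cF$. Let $\Pi=\diag(q_1,\dots,q_d)$. The pair $(\E\xx_t,\E\tilde\xx_t)$ evolves by the linear map
\[
 \cT(\xx,\zz)=\bigl((I-\Pi)\xx+\Pi(\zz-\gamma H\xx),\ \zz-\gamma H\xx\bigr).
\]
The symmetric matrix $A(\zeta)=(\zeta-1)^2\Pi^{-1}+(\zeta-1)I+\gamma\zeta H$ is positive definite for very negative $\zeta$. If $\gamma\delta L>8$, then the vector $\mathbf q=(q_i)$ satisfies
\[
 \mathbf q^\top A(-1)\mathbf q\le\delta d\,(4-\gamma\delta L/2)<0\,.
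\]
Hence $A(\zeta)\xx=\0$ for some $\zeta<-1$ and $\xx\ne\0$. Substitution shows that $(\xx,\frac{\gamma}{1-\zeta}H\xx)$ is an eigenvector of $\cT$ with eigenvalue $\zeta$.

The initial states $(\xx_0,\xx_0)$ and their images under $\cT$ span the space of all pairs whose difference lies in the range of $I-\Pi$. This space contains the range of $\cT$, and thus the eigenvector. If $\E\xx_t\to\0$ for every $\xx_0$, then by linearity $\zeta^t\xx\to\0$, which is false. The two bounds on $\gamma$ together give $\gamma(\delta L+\ell/\delta)\le10$.

\paragraph{Top-$k$ needs $\gamma\le2\delta/L$.}
Suppose that $\gamma\ge\frac2{L\tau}$. We use \eqref{eq:embed} with a separable function $\phi(\aa)=\sum_{j=1}^\tau\phi_j(a_j)$ and start in the range of $U$. Then Top-$k$ on $f$ acts as Top-$1$ on $\phi$, provided that the largest buffer entry is always unique. If $\gamma\ge2/L$, take $\phi=\frac L2\norm{\cdot}^2$ and a starting point with one nonzero coordinate. That coordinate is multiplied by $1-\gamma L$ in each iteration and does not tend to zero.

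Otherwise let $m=\lceil\frac2{\gamma L}\rceil\le\tau$, so that $2\le\gamma Lm<4$. Since $\kappa>\max\{\tau,8\}$, we can choose numbers
\[
 \min\{\gamma L,\tfrac12\}\ge\eta_1>\dots>\eta_m\ge\gamma\mu m\,.
\]
Put $h=\gamma m/2$ and $g_j=1/(1-\eta_j)$, so $g_1>\dots>g_m>1$. For $j\le m$ define
\[
 \phi_j'(a)=\begin{cases}a/h&\text{if }a\le h,\\ 1+\frac{\eta_j}{\gamma j}(a-h)&\text{if }a\ge h.\end{cases}
\]
Both slopes lie in $[\mu,L]$. Start coordinate $j$ at $h+\gamma jg_j$, where its derivative is $g_j$. For $j>m$ take $\phi_j(a)=\frac\mu2a^2$ and start at zero.

In the $j$-th iteration, $j\le m$, coordinate $j$ has accumulated $\gamma jg_j$. A later coordinate $i\le m$ has accumulated $\gamma jg_i$, and by induction an earlier one has accumulated $\gamma(j-i)$. So coordinate $j$ is sent, and it moves to $h$. After $m$ iterations all $m$ derivatives have magnitude one. From then on the oldest buffer entry is the largest. It has magnitude $\gamma m=2h$ and moves its coordinate from $\pm h$ to $\mp h$. The iterates are periodic and never approach the minimizer. \qed

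\section{Error Compensated SGD with Random Skipping}\label{sec:skip}

Our last result uses no pinned coordinates, no shared randomness and no structure in the Hessian. Each worker independently sends its whole buffer with probability $\delta$, and sends nothing otherwise.

\begin{theorem}\label{thm:skip}
Let $f$ be $L$-smooth and satisfy Assumption~\ref{ass:quasi} with $\mu>0$. Set
\[
 K=\lceil16\kappa\rceil,\qquad r=\frac{\kappa^{1/8}}{K},\qquad\delta=1-e^{-r},\qquad\gamma=\frac{r}{8\mu}\,.
\]
Run \eqref{eq:ef} with exact gradients, the constant stepsize $\gamma$, and independent copies of $\cC_\tau$ for $\tau=1/\delta$. Then for all $T\ge0$,
\[
 \E f(\xx_T)-f^\star\le5LR^2\exp\Bigl(-\frac{T}{272\,\kappa^{7/8}}\Bigr).
\]
\end{theorem}

Replacing each message by its expectation would give the heavy-ball method. Its worst-case complexity is $\Omega(\kappa)$ for all fixed parameters, because it can be trapped in cycles \citep{goujaud}. So the randomness of the compressor is essential. The number of senders fluctuates, and this randomizes the positions along the path at which gradients are evaluated. The exponent balances this benefit against the cost of the fluctuations. We do not claim that $7/8$ is optimal, and the constants make the gain an asymptotic one.

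\subsection{Proof of Theorem~\ref{thm:skip}}

There is now no gradient step to absorb the terms $G_t$ in Lemma~\ref{lem:basic}. We cancel them by modifying the potential energy.

\paragraph{Notation.}
A state is a tuple $\omega=(\xx,\ee^1,\dots,\ee^K)$. We regard
\[
 F=f(\xx)-f^\star,\qquad\gg=\nabla f(\xx),\qquad Q=\frac1K\sum_k\norm{\ee^k}^2
\]
as functions of the state. To \emph{flush} worker $k$ means to replace $\xx$ by $\xx-\ee^k/K$ and $\ee^k$ by $\0$. Let $\cP$ be the Markov operator that flushes one uniformly random worker. Let $\omega^+$ be $\omega$ with $\gamma\gg$ added to every buffer.

Put $n=rK=\kappa^{1/8}\ge1$. One iteration first passes from $\omega$ to $\omega^+$ and then performs a Poisson$(n)$ number of uniformly random flushes. Indeed, the workers are then flushed independently, each with probability $1-e^{-r}$. The operator of this second phase is $e^{-n(I-\cP)}$. Flushes lead from a given state to only finitely many states. So power series in $\cP$ with absolutely summable coefficients are well defined, and they multiply as power series do.

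Define
\[
 D:=K(I-\cP)F=\sum_{k=1}^K\bigl(f(\xx)-f(\xx-\ee^k/K)\bigr).
\]
Smoothness and $\norm{\gg}^2\le2LF$ give
\begin{align}
 D\ge\lin{\gg,\bar\ee}-\frac{L}{2K}Q\,,\qquad\norm{\gg}\sqrt Q\le\sqrt\kappa\,(F+\mu Q)\,. \label{eq:D}
\end{align}

\begin{lemma}\label{lem:coef}
The function $c(s)=\frac1{1-s}-\frac{n}{e^{n(1-s)}-1}=\sum_{N\ge0}c_Ns^N$ is analytic on a neighborhood of the closed unit disc. It satisfies $\sum_Nc_N=\frac n2$ and $\sum_N(N+1)|c_N|\le2n^4$.
\end{lemma}
\begin{proof}
The singularity at $s=1$ is removable, with $c(1)=n/2$. The other poles are $1+2\pi\mathrm il/n$ for integers $l\ne0$, and they lie outside the disc. Expanding in a geometric series gives
\[
 c_N=1-n\sum_{j\ge1}e^{-nj}\frac{(nj)^N}{N!}\,.
\]
In particular $|c_0|\le1$. For $N\ge1$, the function $t^Ne^{-t}\mathbf 1\{t\ge0\}/N!$ is continuous and has Fourier transform $(1+\mathrm i\xi)^{-N-1}$. Poisson summation gives $c_N=-\sum_{l\ne0}(1+\mathrm ia_l)^{-N-1}$ with $a_l=2\pi l/n$. Hence
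\[
 \sum_{N\ge1}N|c_N|\le2\sum_{l\ge1}\frac{1}{\bigl(\sqrt{1+a_l^2}-1\bigr)^2}\le2\sum_{l\ge1}\frac{4+2a_l^2}{a_l^4}=\frac{n^4}{180}+\frac{n^2}{6}\,.
\]
The last claim follows because $n\ge1$.
\end{proof}

\begin{lemma}\label{lem:W}
The function $W:=\frac1rF+D-\frac1nc(\cP)D$ satisfies, at every state $\omega$,
\begin{align}
 |rW-F|&\le\tfrac38(F+\mu Q)\,, \label{eq:Wsize}\\
 \E[W(\omega_{t+1})\mid\omega_t=\omega]&\le W-D-\tfrac\gamma2\norm{\gg}^2+\tfrac1{100}(F+\mu Q)\,. \label{eq:Wdrift}
\end{align}
\end{lemma}
\begin{proof}
Perform $N$ random flushes from $\omega$. Let $S$ be the set of flushed workers and let $\zz=\xx-\frac1K\sum_{k\in S}\ee^k$ be the resulting point. Then $|S|\le N$, $\E\norm{\zz-\xx}\le\frac NK\sqrt Q$, and
\[
 \cP^ND(\omega)=\E\sum_{k\notin S}\bigl(f(\zz)-f(\zz-\ee^k/K)\bigr).
\]

\emph{Size.} Use smoothness, $\frac1K\sum_k\norm{\ee^k}\le\sqrt Q$, and then \eqref{eq:D} with $\frac LK\le\mu$:
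\[
 |\cP^ND|\le\Bigl(\norm{\gg}+\frac{LN}K\sqrt Q\Bigr)\sqrt Q+\frac{L}{2K}Q\le2(N+1)\sqrt\kappa\,(F+\mu Q)\,.
\]
We have $rW-F=\frac1K(nD-c(\cP)D)$. Now \eqref{eq:Wsize} follows from Lemma~\ref{lem:coef}, since $n+2n^4\le3\sqrt\kappa$ and $K\ge16\kappa$.

\emph{An exact identity.} Let $V=W-D$. Both $V$ and $W$ are power series in $\cP$ applied to $F$, with respective symbols
\[
 \frac{K(1-s)}{e^{n(1-s)}-1}\qquad\text{and}\qquad\frac{K(1-s)\,e^{n(1-s)}}{e^{n(1-s)}-1}\,.
\]
Thus $e^{-n(I-\cP)}W=V$, and the left side of \eqref{eq:Wdrift} equals $V(\omega^+)$. Define
\[
 \Delta_N:=\cP^ND(\omega^+)-\cP^ND(\omega)-\gamma\norm{\gg}^2.
\]
Since $F(\omega^+)=F(\omega)$ and $\sum_Nc_N=\frac n2$,
\begin{align}
 V(\omega^+)=W(\omega)-D(\omega)-\frac\gamma2\norm{\gg}^2-\frac1n\sum_{N\ge0}c_N\Delta_N\,. \label{eq:exact}
\end{align}

\emph{The remainder.} Apply the same $N$ flushes to $\omega^+$. They lead to the point $\zz'=\zz-\frac{|S|}K\gamma\gg$. The difference $\cP^ND(\omega^+)-\cP^ND(\omega)$ is the expected sum over $k\notin S$ of
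\[
 \Bigl[f(\zz')-f\bigl(\zz'-\tfrac{\ee^k}K\bigr)-f(\zz)+f\bigl(\zz-\tfrac{\ee^k}K\bigr)\Bigr]
 +\Bigl[f\bigl(\zz'-\tfrac{\ee^k}K\bigr)-f\bigl(\zz'-\tfrac{\ee^k+\gamma\gg}K\bigr)\Bigr].
\]
The first bracket has absolute value at most $L\cdot\frac{N\gamma\norm{\gg}}K\cdot\frac{\norm{\ee^k}}K$. The second differs from $\frac\gamma K\norm{\gg}^2$ by at most
\[
 \frac{\gamma L\norm{\gg}}K\Bigl(\norm{\zz-\xx}+\frac{(N+1)\gamma\norm{\gg}}K+\frac{\norm{\ee^k}}K\Bigr).
\]
The sum omits at most $N$ of the $K$ workers. Altogether,
\[
 |\Delta_N|\le\frac{N+1}K\Bigl(\gamma(1+\gamma L)\norm{\gg}^2+2\gamma L\norm{\gg}\sqrt Q\Bigr).
\]
Our parameters satisfy $\gamma L\le\frac n{128}$. By Lemma~\ref{lem:coef}, \eqref{eq:D} and $n^4=\sqrt\kappa$,
\[
 \frac1n\sum_N|c_N\Delta_N|\le\frac{n^3}{8\kappa}\Bigl(\frac{n^2}{32}+\frac{n\sqrt\kappa}{64}\Bigr)(F+\mu Q)\le\frac{F+\mu Q}{100}\,.
\]
Inserting this in \eqref{eq:exact} proves \eqref{eq:Wdrift}.
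\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skip}]
Let $\Psi_t=\frac1{2\gamma}(Z_t+e^rQ_t)+2\E W(\omega_t)$. Since $\frac r{2\gamma}=4\mu$ and $r\le\frac1{16}$, \eqref{eq:Wsize} gives
\begin{align}
 F_t\le r\Psi_t\le4\mu Z_t+6\mu Q_t+3F_t\,. \label{eq:sandwich}
\end{align}
Add \eqref{eq:Z}, \eqref{eq:Q} and twice the expectation of \eqref{eq:Wdrift}, and bound $D$ by \eqref{eq:D}. Here $s_t=0$ and $(1-\delta)^{-1}=e^r$. The terms $J_t$ and $G_t$ cancel. With $\frac{e^r-1}{2\gamma}\ge4\mu$ and $\frac LK\le\frac\mu{16}$ we obtain
\begin{align*}
 \Psi_{t+1}-\Psi_t
 &\le-F_t-\frac\mu4Z_t+\Bigl(\frac\mu2-4\mu+\frac\mu{16}\Bigr)Q_t+\frac{F_t+\mu Q_t}{50}\\
 &\le-\frac{F_t}2-\frac\mu4Z_t-3\mu Q_t
 \stackrel{\eqref{eq:sandwich}}{\le}-\frac r{16}\Psi_t\,.
\end{align*}
The buffers are initially empty, so $r\Psi_0=4\mu R^2+2F_0\le5LR^2$. Hence $F_T\le5LR^2e^{-rT/16}$. Finally, $K\le17\kappa$ gives $r\ge\kappa^{-7/8}/17$.
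\end{proof}

\section{Conclusion}

The parameter $\delta$ does not determine the speed of error feedback. At the same message size, the same algorithm can be slower than uncompressed SGD by a factor $1/\delta$ or faster by that factor. With a suitable random compressor, the buffer provides the momentum of an optimal accelerated method.

The results have limits. Acceleration requires small coordinate smoothness or many workers, and Theorem~\ref{thm:lower} shows that some such condition is necessary for oblivious sparsifiers and constant stepsizes. We have not proved that the dependence on $K$ in Theorem~\ref{thm:main} is tight. Heterogeneous data are covered only with shared masks, and general non-convex functions are not covered. Determining the best exponent for random skipping, which lies between $1/2$ and $7/8$, remains open.

\begin{thebibliography}{99}\small

\bibitem[Alistarh et~al.(2018)]{alistarh} D.~Alistarh, T.~Hoefler, M.~Johansson, N.~Konstantinov, S.~Khirirat, and C.~Renggli. The convergence of sparsified gradient methods. \emph{NeurIPS}, 2018.

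\bibitem[Allen-Zhu and Orecchia(2017)]{coupling} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. \emph{ITCS}, 2017.

\bibitem[Altschuler and Parrilo(2025)]{silver} J.~Altschuler and P.~Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. \emph{Journal of the ACM}, 2025.

\bibitem[Arjevani et~al.(2020)]{arjevani} Y.~Arjevani, O.~Shamir, and N.~Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. \emph{ALT}, 2020.

\bibitem[Berg~Thomsen et~al.(2026)]{thomsen} D.~Berg~Thomsen, A.~Taylor, and A.~Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

\bibitem[Condat et~al.(2022)]{condat} L.~Condat, K.~Yi, and P.~Richt\'arik. EF-BV: A unified theory of error feedback and variance reduction mechanisms for biased and unbiased compression in distributed optimization. \emph{NeurIPS}, 2022.

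\bibitem[Even et~al.(2021)]{even} M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, and A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. \emph{NeurIPS}, 2021.

\bibitem[Gao et~al.(2025)]{gao} Y.~Gao, A.~Rodomanov, J.~Rack, and S.~U. Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427, 2025.

\bibitem[Ghadimi and Lan(2013)]{ghadimi} S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms. \emph{SIAM Journal on Optimization}, 2013.

\bibitem[Glasgow and Wootters(2022)]{glasgow} M.~Glasgow and M.~Wootters. Asynchronous distributed optimization with stochastic delays. \emph{AISTATS}, 2022.

\bibitem[Goujaud et~al.(2023)]{goujaud} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

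\bibitem[He et~al.(2023a)]{he} Y.~He, X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.

\bibitem[He et~al.(2023b)]{he2} Y.~He, X.~Huang, and K.~Yuan. Unbiased compression saves communication in distributed optimization: When and how much? \emph{NeurIPS}, 2023.

\bibitem[Hinder et~al.(2020)]{hinder} O.~Hinder, A.~Sidford, and N.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. \emph{COLT}, 2020.

\bibitem[Karimireddy et~al.(2019)]{karimireddy} S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.

\bibitem[Li et~al.(2020)]{adiana} Z.~Li, D.~Kovalev, X.~Qian, and P.~Richt\'arik. Acceleration for compressed gradient descent in distributed and federated optimization. \emph{ICML}, 2020.

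\bibitem[Mitliagkas et~al.(2016)]{mitliagkas} I.~Mitliagkas, C.~Zhang, S.~Hadjis, and C.~R\'e. Asynchrony begets momentum, with an application to deep learning. \emph{Allerton}, 2016.

\bibitem[Nesterov(2004)]{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Omiya et~al.(2026)]{omiya} G.~Omiya, P.-L. Poirion, and A.~Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.

\bibitem[Richt\'arik et~al.(2023)]{rare} P.~Richt\'arik, E.~Gasanov, and K.~Burlachenko. Error feedback shines when features are rare. arXiv:2305.15264, 2023.

\bibitem[Safaryan et~al.(2021)]{safaryan} M.~Safaryan, F.~Hanzely, and P.~Richt\'arik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. \emph{NeurIPS}, 2021.

\bibitem[Seide et~al.(2014)]{seide} F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. \emph{Interspeech}, 2014.

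\bibitem[Stich(2020)]{stich20} S.~U. Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388, 2020.

\bibitem[Stich and Karimireddy(2019)]{sk} S.~U. Stich and S.~P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. arXiv:1909.05350, 2019.

\bibitem[Stich et~al.(2018)]{stich18} S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi. Sparsified SGD with memory. \emph{NeurIPS}, 2018.

\bibitem[Tropp(2015)]{tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 2015.

\bibitem[Wang and Wibisono(2023)]{wang} J.-K. Wang and A.~Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. \emph{ICLR}, 2023.

\bibitem[Yue et~al.(2023)]{core} P.~Yue, H.~Zhao, C.~Fang, D.~He, L.~Wang, Z.~Lin, and S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

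\bibitem[Zhang and Cutkosky(2024)]{zhang} Q.~Zhang and A.~Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. \emph{ICML}, 2024.

\end{thebibliography}

\end{document}
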